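# A Short Proof of the Error Bounds for Locally Corrected Nyström

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally corrected Nyström (LCN) speeds up entropy-regularized optimal transport by replacing the similarity matrix with a low-rank matrix plus a sparse correction. Its main guarantee, due to Gasteiger, Lienen and Günnemann (2021), determines the worst-case errors of the sparse, Nyström and LCN approximations on clustered data. In this work we derive this theorem from a one-line identity, obtained by subtracting from each point's similarities a multiple of those of its cluster center. The identity replaces the original reduction to two landmarks and its block matrix computations. Our proof gives explicit constants and bounds the error of every pair of points, rather than evaluating one pair taken to be the worst. We also give short proofs of the two accompanying bounds, for uniform data and for the output of the Sinkhorn algorithm.

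## 1. Introduction

Comparing two point sets by optimal transport (OT) is expensive because every point interacts with every other. The Sinkhorn algorithm (Sinkhorn & Knopp, 1967; Cuturi, 2013) accesses these interactions only through products with a similarity matrix, so a structured approximation of that matrix saves time. Altschuler et al. (2019) used the Nyström method for this purpose. Gasteiger et al. (2021) additionally restored the exact entries of nearby points, and called the result LCN.

Their Theorem 2 quantifies the gain. On well-separated clusters the Nyström error can be close to 1, while the LCN error decays exponentially with the separation. We regard this as their main theorem, since it is the one that bounds the error of LCN itself. The only proof we know of is the original one. It first shows that all but two landmarks can be discarded, using a block inverse, a Neumann series for the Schur complement and a count of second-nearest landmarks. It then evaluates the two-landmark approximation at the closest pair of points from different clusters.

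In this work we keep all landmarks and use the fact that the Nyström error vanishes at each of them. This splits the error into a term involving only two points and their centers, and a small bilinear term that the triangle inequality controls. Our contributions are:

- A **short proof of the clustered error theorem**, with all three formulas and their stated remainders (App. C).
- **Two steps left open by the original argument.** We show that the closest pair is worst up to the remainder. We also obtain the stated relative remainder $\mathcal O(e^{-2D/\lambda})$, where discarding landmarks yields only $\mathcal O(e^{-D/\lambda})$.
- **Direct proofs of the uniform and Sinkhorn error bounds** (App. B and D). The main proof does not depend on them.

## 2. Entropy-regularized optimal transport

Let $\mathbf p,\mathbf q$ be probability vectors on finite sets $X_{\rm p}=\{x_i\}$ and $X_{\rm q}=\{y_j\}$ in $\mathbb R^d$. For $\lambda>0$ put $k(x,y)=e^{-\|x-y\|/\lambda}$ and $K_{ij}=k(x_i,y_j)$. Unmarked norms are Euclidean for vectors and spectral for matrices, and logarithms act entrywise. The Sinkhorn distance $d^\lambda$ is the minimum of

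$$\Phi_K(P)=\lambda\langle P,\log P-\log K\rangle$$

over non-negative $P$ with row sums $\mathbf p$ and column sums $\mathbf q$. This objective is the transport cost minus $\lambda$ times the entropy $H(P)$. Its minimizer has the form $\bar P=\operatorname{diag}(\bar{\mathbf s})K\operatorname{diag}(\bar{\mathbf t})$ (Cuturi, 2013).

Given an approximation $\tilde K$, one Sinkhorn iteration turns the previous vector $\mathbf t'$ into

$$\mathbf s=\mathbf p\oslash\tilde K\mathbf t',\qquad \mathbf t=\mathbf q\oslash\tilde K^T\mathbf s,$$

where $\oslash$ is entrywise division. After its last iteration the algorithm returns $\tilde P=\operatorname{diag}(\mathbf s)\tilde K\operatorname{diag}(\mathbf t)$ and $\tilde d^\lambda=\Phi_{\tilde K}(\tilde P)$.

## 3. Locally corrected Nyström

**Nyström method.** Fix a finite set of landmarks $z$. Let $A=(k(z,z'))_{z,z'}$ and $\mathbf k_x=(k(x,z))_z$. The Nyström approximation (Williams & Seeger, 2001) is $K_{{\rm Nys},ij}=\mathbf k_{x_i}^TA^{-1}\mathbf k_{y_j}$. We write its error as

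$$E(x,y)=k(x,y)-\mathbf k_x^TA^{-1}\mathbf k_y .$$

For a landmark $z$ the vector $\mathbf k_z$ is a column of $A$. Hence $E(x,y)=0$ whenever $x$ or $y$ is a landmark.

**Sparse correction.** Locality-sensitive hashing marks some pairs $(i,j)$ as near. On these pairs $K^{\rm sp}$ and $K_{\rm LCN}$ both equal $K$. On all other pairs $K^{\rm sp}$ is zero and $K_{\rm LCN}$ equals $K_{\rm Nys}$.

**Two standard facts.** The matrix of values of $k$ on distinct points of $\mathbb R^d$ is positive definite (see Leinster, 2013). Thus $k$ is an inner product of unit feature vectors, and $E$ is the inner product of their components orthogonal to the landmarks' features. By Cauchy–Schwarz,

$$|E(x,y)|\le\max\{E(x,x),E(y,y)\}\le1.\tag{1}$$

Next, suppose the off-diagonal entries in each row of $A$ sum to at most $\eta\le1/2$. Gershgorin's theorem places the eigenvalues of the symmetric matrix $A$ in $[1-\eta,1+\eta]$, so

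$$\|A^{-1}\|\le2,\qquad\|A^{-1}-I\|\le2\eta.\tag{2}$$

## 4. Theoretical analysis

We number the theorems as in Gasteiger et al. (2021). The proofs are in App. B–D.

**Uniform data.** Here distances are measured in a closed, locally Euclidean $d$-dimensional manifold. As in the original proof, balls of radius up to $R$ are assumed to be Euclidean.

**Theorem 1.** *Let $X_{\rm p}$ and $X_{\rm q}$ each consist of $n$ independent uniform samples, and fix $l$ landmarks at least $2R$ apart in advance. Let $x$ be a given sample of $X_{\rm p}$ and $y\in X_{\rm q}$ its $m$th-nearest neighbor, at distance $\delta_m$. Then $\mathbb E[E(x,y)]=\mathbb E[e^{-\delta_m/\lambda}]-\mathbb E[\mathbf k_x^TA^{-1}\mathbf k_y]$. As $R/\lambda\to\infty$ with $d$ and $l$ fixed,*

$$\mathbb E[\mathbf k_x^TA^{-1}\mathbf k_y]\le\frac{d\,(\Gamma(d)-\Gamma(d,2R/\lambda))}{(2R/\lambda)^d}+\mathcal O(e^{-2R/\lambda}),$$

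*where $\Gamma(\cdot,\cdot)$ is the upper incomplete Gamma function.*

Widely spaced landmarks therefore recover little of the similarity between close neighbors.

**Clustered data.** A *configuration* has $c\ge2$ cluster centers in $\mathbb R^d$ with minimum distance $D$, and data points whose maximum distance from their center is $r$. The centers serve as landmarks, and every pair within a cluster is marked as near.

Like the original, the theorem concerns the largest error these constraints allow. Let $M_{\rm Nys}$, $M_{\rm sp}$ and $M_{\rm LCN}$ be the suprema of the entries of $K-K_{\rm Nys}$, $K-K^{\rm sp}$ and $K-K_{\rm LCN}$ over all configurations. In place of $r\ll D$ we need only $r\le D/3$.

**Theorem 2 (main theorem).** *If $r\le D/3$, then*

$$
\begin{aligned}
M_{\rm Nys}&=1-e^{-2r/\lambda}-\mathcal O(e^{-2(D-r)/\lambda}),\\
M_{\rm sp}&=e^{-(D-2r)/\lambda},\\
M_{\rm LCN}&=e^{-(D-2r)/\lambda}\Big(1-e^{-2r/\lambda}(2-e^{-2r/\lambda})+\mathcal O(e^{-2D/\lambda})\Big).
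\end{aligned}
$$

*The two implied constants depend only on $c$. For $D\ge2r+\lambda\log(2c)$ they can be taken to be $2c^2$ and $2c^3$.*

The Nyström error is thus governed by the cluster radius, and the other two errors by the gap between clusters. The estimates are uniform in the dimension, the number of points and the ratio $r/\lambda$.

**Sinkhorn error.** A small entrywise error carries over to the transport problem.

**Theorem 3.** *Let $X_{\rm p},X_{\rm q}$ have $n$ points each, and let $\rho$ be the largest distance between two points. Let $\varepsilon>0$ and*

$$\varepsilon'=\min\Big(1,\frac{\varepsilon}{50(\rho+\lambda\log(\lambda n/\varepsilon))}\Big).$$

*Suppose that $\max_{i,j}|\tilde K_{ij}-K_{ij}|\le\frac{\varepsilon'}2e^{-\rho/\lambda}$ and that the Sinkhorn algorithm returns $\tilde P$ with $\|\tilde P\mathbf 1-\mathbf p\|_1+\|\tilde P^T\mathbf 1-\mathbf q\|_1\le\varepsilon'/2$. Then*

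$$|d^\lambda-\tilde d^\lambda|\le\varepsilon,\qquad D_{\rm KL}(\bar P\|\tilde P)\le\varepsilon/\lambda .$$

## 5. Related work

**Sparse plus low-rank approximation.** Theorems 1–3 are due to Gasteiger et al. (2021), as are the pairs of points that we use for the lower bounds in Theorem 2. When the near pairs form blocks, LCN has the same form as the partially independent conditional approximation of Snelson & Ghahramani (2007). Chen et al. (2021) separate sparse plus low-rank approximations from either part alone for attention matrices. Their result concerns the Frobenius norm and a different kernel.

**Exponential kernels.** Our subtraction of a landmark column is one step of Cholesky elimination, with a separate pivot for each point. The vanishing of the residual behind that landmark is the Markov property of the exponential covariance on a line, which Katzfuss & Gong (2020) also use for kernel approximation. The inequality $k(x,z)\ge k(x,a)k(a,z)$ and the invertibility of $A$ for well-separated points are familiar from the theory of magnitude (Leinster, 2013). Altschuler et al. (2019) use (1) to locate the largest Nyström error on the diagonal. Our proof of Theorem 1 keeps the second-moment and packing steps of the original, and adds a case distinction that removes the need for a homogeneous manifold.

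**Stability of Sinkhorn.** Theorem 3 was adapted from Theorem 1 of Altschuler et al. (2019) and originally justified through their lemmas. We instead use standard weak duality and a symmetrized KL divergence. Eckstein & Nutz (2022, Prop. 3.12) use the latter to compare plans with different costs.

## 6. Conclusion

The clustered error formulas follow once each point's similarities are reduced by those of its own center. The triangle inequality then handles all other landmarks at once, and one mixed derivative identifies the worst pair. No block of $A^{-1}$ has to be computed.

## A. Limitations

In all appendices we divide distances and $\varepsilon$ by $\lambda$, and so assume $\lambda=1$. The remarks below use the notation of App. C and are not needed for the proofs.

**Prescribed centers.** The suprema in Theorem 2 range over the centers as well as the points. The upper bounds therefore hold for every arrangement. For prescribed centers, (2)–(4) give the matching LCN lower bound with relative remainder $\mathcal O(e^{-D})$. This loss does occur at the closest pair. If three centers form an equilateral triangle, the third lowers that pair's error by $(e^{r/2}-e^{-r}+o(1))^2e^{-2D}$ as $D\to\infty$ with $r$ fixed.

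**Number of clusters.** The number $c$ enters only through the bound $\eta$ on the row sums. By volume, at most $(2j+3)^d$ centers lie within $(j+1)D$ of a given one. For $D\ge1$ we may therefore use $\eta=\sum_{j\ge1}(2j+3)^de^{-jD}=\mathcal O_d(e^{-D})$, which makes the constants depend on $d$ instead of $c$.

**Scope.** We treat only approximation error. We make no claim about the iteration bound or the gradient formulas of Gasteiger et al. (2021).

## B. Proof of Theorem 1

The first claim is linearity of expectation. For the second, let

$$B=\frac d{R^d}\int_0^Re^{-2t}t^{d-1}\,\mathrm dt=\frac{d\,(\Gamma(d)-\Gamma(d,2R))}{(2R)^d}.$$

This is the mean of $k(\cdot,z)^2$ over the $R$-ball around a landmark $z$. Since $B\sim d!/(2R)^d$, for large $R$ we have $le^{-R}\le B$ and $\eta:=le^{-2R}\le1/2$. By (2) and $\|\mathbf k_x\|^2,\|\mathbf k_y\|^2\le l$, replacing $A^{-1}$ with $I$ costs at most $2l\eta$. It remains to show $\mathbb E[\mathbf k_x^T\mathbf k_y]\le B+\eta$.

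On the event $\delta_m\ge R$, the triangle inequality gives $\mathbf k_x^T\mathbf k_y\le le^{-R}\le B$.

On the event $\delta_m<R$, the joint density of $(x,y)$ is proportional to $v^{m-1}(1-v)^{n-m}$, where $v$ is the volume fraction of the ball around $x$ that reaches $y$. This ball is Euclidean, so the density depends only on the distance between $x$ and $y$. Integrating out either point gives a constant, so both points are conditionally uniform.

The open $R$-balls around the landmarks are disjoint, and $k(\cdot,z)^2\le e^{-2R}$ outside the ball of $z$. Hence $\|\mathbf k_x\|^2$ and $\|\mathbf k_y\|^2$ have conditional mean at most $B+\eta$. The claim follows from $2\mathbf k_x^T\mathbf k_y\le\|\mathbf k_x\|^2+\|\mathbf k_y\|^2$. ∎

## C. Proof of Theorem 2

All lower bounds use the same configuration. Place the centers on a line with spacing $D$, and mark only pairs within a cluster as near. Let $x^*$ and $y^*$ lie between two adjacent centers, at distance $r$ from the left and the right one, respectively.

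**Sparse error.** The error is zero within a cluster and at most $e^{-(D-2r)}$ between clusters. The pair $(x^*,y^*)$ attains this value.

For the other two formulas we may assume $D\ge2r+\log(2c)$. Otherwise $D<3\log(2c)$, so every exponential in the theorem is bounded below in terms of $c$, and both formulas follow from (1). Put

$$\eta=ce^{-D}\le\tfrac12,\qquad\sigma=e^r-e^{-r}.$$

Then (2) applies with this $\eta$.

**The identity.** Let $x,y$ have centers $a,b$, possibly equal, at distances $\alpha,\beta\le r$. Define

$$\mathbf u_x=\mathbf k_x-e^{-\alpha}\mathbf k_a,\qquad\mathbf u_y=\mathbf k_y-e^{-\beta}\mathbf k_b,$$

$$F(x,y)=k(x,y)-e^{-\alpha}k(a,y)-e^{-\beta}k(x,b)+e^{-\alpha-\beta}k(a,b).$$

Form the same four-term combination with $E$ in place of $k$. Its last three terms vanish, because $a$ and $b$ are landmarks. By bilinearity,

$$E(x,y)=F(x,y)-\mathbf u_x^TA^{-1}\mathbf u_y.\tag{3}$$

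The triangle inequality gives $e^{-\alpha}k(a,z)\le k(x,z)\le e^{\alpha}k(a,z)$. So the entry of $\mathbf u_x$ at $z$ lies in $[0,\sigma k(a,z)]$. It is zero if $a$ lies on the segment from $x$ to $z$, and in particular for $z=a$. The same holds for $y$, so

$$\mathbf u_x,\mathbf u_y\ge0,\qquad\|\mathbf u_x\|,\|\mathbf u_y\|\le\sigma\eta.\tag{4}$$

**Nyström error.** For $y=x$, identity (3) reads

$$E(x,x)=1-e^{-2\alpha}-\mathbf u_x^TA^{-1}\mathbf u_x.$$

The quadratic form lies in $[0,2\sigma^2\eta^2]$ by positive definiteness, (2) and (4). Using (1) for the upper bound and the pair $(x^*,x^*)$ for the lower bound,

$$0\le1-e^{-2r}-M_{\rm Nys}\le2\sigma^2\eta^2\le2c^2e^{-2(D-r)}.$$

**LCN error.** Only pairs with $a\ne b$ can have a non-zero error, and that error is $E(x,y)$. By (2)–(4),

$$\big|E(x,y)-F(x,y)+\mathbf u_x^T\mathbf u_y\big|\le2\sigma^2\eta^3.\tag{5}$$

We always have $\mathbf u_x^T\mathbf u_y\ge0$. Equality holds at $(x^*,y^*)$, since $\mathbf u_{x^*}$ vanishes on the centers to the left of the pair and $\mathbf u_{y^*}$ on those to the right. We show below that

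$$F(x,y)\le\sigma^2e^{-D}\qquad(a\ne b).\tag{6}$$

Here too equality holds at $(x^*,y^*)$, where $F=e^{-D}(e^{2r}-2+e^{-2r})$. Thus (5) gives

$$|M_{\rm LCN}-\sigma^2e^{-D}|\le2\sigma^2\eta^3\le2c^3e^{-(D-2r)}e^{-2D}.$$

This is the claim, because $\sigma^2e^{-D}=e^{-(D-2r)}\big(1-e^{-2r}(2-e^{-2r})\big)$.

**Proof of (6).** Write $x=a+\alpha v$ and $y=b-\beta w$ with unit vectors $v,w$. For $(s,t)\in[0,\alpha]\times[0,\beta]$ let $\ell$ be the length and $\nu$ the unit direction of $b-a-sv-tw$. Then $\ell\ge D-s-t\ge\log(2c)>1$. Let $G=e^{s+t-\ell}$. From $\partial_s\ell=-\nu^Tv$, $\partial_t\ell=-\nu^Tw$ and $\partial_s\partial_t\ell=v^T(I-\nu\nu^T)w/\ell$ we get

$$\partial_s\partial_tG=G\cdot(\nu+v)^T\Big(\nu\nu^T-\frac{I-\nu\nu^T}{\ell}\Big)(\nu+w).$$

The symmetric matrix in the middle has eigenvalues in $\{1,-1/\ell\}$, and both vectors have norm at most 2. Hence $\partial_s\partial_tG\le4G\le4e^{2s+2t-D}$. Integrating over the rectangle,

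$$
\begin{aligned}
F(x,y)&=e^{-\alpha-\beta}\big(G(\alpha,\beta)-G(0,\beta)-G(\alpha,0)+G(0,0)\big)\\
&\le e^{-D}(e^\alpha-e^{-\alpha})(e^\beta-e^{-\beta})\le\sigma^2e^{-D}.\qquad∎
\end{aligned}
$$

## D. Proof of Theorem 3

Put $\delta=\varepsilon'/2\le1/2$ and $\tilde{\mathbf p}=\tilde P\mathbf 1$. Both plans have column sums $\mathbf q$. Rows and columns of zero mass vanish in both plans, and we omit them from inner products.

Since $K_{ij}\ge e^{-\rho}$, the entries of $L=\log\tilde K-\log K$ lie in $[\log(1-\delta),\log(1+\delta)]$. This interval has length at most $2.2\delta$ and lies in $[-1.4\delta,\delta]$. For any non-zero $\mathbf w\ge0$, the entries of $\log K\mathbf w$ therefore lie in an interval of length $\rho+1.1$, and likewise for $\log\tilde K\mathbf w$. As $\mathbf p-\tilde{\mathbf p}$ has sum zero and $L_1$ norm at most $\delta$,

$$|\langle\mathbf p-\tilde{\mathbf p},\log K\mathbf w\rangle|,\ |\langle\mathbf p-\tilde{\mathbf p},\log\tilde K\mathbf w\rangle|\le\tfrac\delta2(\rho+1.1).\tag{7}$$

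**Transport plan.** Add $D_{\rm KL}(\tilde P\|\bar P)\ge0$ and substitute $\bar{\mathbf s}=\mathbf p\oslash K\bar{\mathbf t}$ and $\mathbf s=\mathbf p\oslash\tilde K\mathbf t'$. The column scalings cancel, so (7) gives

$$
\begin{aligned}
D_{\rm KL}(\bar P\|\tilde P)&\le\langle\bar P-\tilde P,\log\bar P-\log\tilde P\rangle\\
&=\langle\mathbf p-\tilde{\mathbf p},\log\tilde K\mathbf t'-\log K\bar{\mathbf t}\rangle-\langle\bar P-\tilde P,L\rangle\le\delta(\rho+3.3).
\end{aligned}
$$

**Distance.** For $P$ with marginals $\mathbf p',\mathbf q$, Jensen's inequality in each row gives

$$\Phi_K(P)\ge\langle\mathbf q,\log\bar{\mathbf t}\rangle-H(\mathbf p')-\langle\mathbf p',\log K\bar{\mathbf t}\rangle,$$

with equality at $\bar P$. The same holds for $(\tilde K,\mathbf t)$, with equality at $\tilde P$. Therefore

$$
\begin{aligned}
\Phi_K(\tilde P)-d^\lambda&\ge H(\mathbf p)-H(\tilde{\mathbf p})+\langle\mathbf p-\tilde{\mathbf p},\log K\bar{\mathbf t}\rangle,\\
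\Phi_{\tilde K}(\bar P)-\tilde d^\lambda&\ge H(\tilde{\mathbf p})-H(\mathbf p)-\langle\mathbf p-\tilde{\mathbf p},\log\tilde K\mathbf t\rangle.
\end{aligned}
$$

Two distributions on $n\ge2$ points at $L_1$ distance at most $\delta\le1/2$ have entropies within $\delta\log(n/\delta)$ of each other (Cover & Thomas, 2006, Thm. 17.3.3). Together with (7) and $|\Phi_K-\Phi_{\tilde K}|\le1.4\delta$, this gives

$$|d^\lambda-\tilde d^\lambda|\le\Delta:=\delta\big(\rho+2+\log(n/\delta)\big).$$

Since $\log(n/\delta)\ge\log4>1.3$, also $D_{\rm KL}(\bar P\|\tilde P)\le\Delta$.

**Constants.** Let $\theta=\delta/\varepsilon$. If $\varepsilon\ge1.9$, then $\theta\le0.27$. Otherwise the definition of $\varepsilon'$ gives $\theta\le1/(100\log(2/1.9))<0.27$. The function $\theta(2-\log\theta)$ is increasing on this range, so

$$\Delta=\delta\big(\rho+\log(n/\varepsilon)\big)+\varepsilon\theta(2-\log\theta)\le0.01\varepsilon+0.9\varepsilon<\varepsilon.$$

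For $n=1$ both plans equal 1 and $|d^\lambda-\tilde d^\lambda|\le1.4\delta$. Splitting at $\varepsilon=0.9$ in the same way gives $\theta\le0.56$, so $1.4\delta<\varepsilon$. ∎
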